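\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\K{\mathcal{K}}
\def\LL{\mathcal{L}}
\def\RR{\mathcal{R}}
\def\NN{\mathcal{N}}
\def\G{\mathcal{G}}
\def\XX{\mathcal{X}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}
\title[Bursts in the time fractional cable]{Time Fractional FitzHugh--Nagumo Cable with Slow Recovery: Stable Bursts of Any Number of Spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We add FitzHugh--Nagumo kinetics to the time fractional cable equation and show that its memory binds action potentials together. Let the order be $0<\alpha<1$, the threshold $0<a<1/2$, and the decay coefficient of the recovery variable $0<\gamma<9/[(1-2a)(2-a)]$. If the recovery rate $\eps$ is small enough, then for every $N$ the cable conducts a travelling burst of exactly $N$ spikes. Each burst is asymptotically stable, up to a shift, under small injected currents of bounded support, and it can be launched from rest. As $\eps\to0$ the interspike intervals obey an explicit law, in which the rank $n$ of the spike enters through $\sum_{k\le n}k^{-1-\alpha}$. The binding is due to a change of sign in the tail of the Green function, which is computed via Laplace Transform.
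\end{abstract}

\maketitle

\section*{Introduction}

In cable theory a nerve fibre is a leaky conductor, whose transmembrane potential $V(X,T)$ spreads along the axis and decays. This passive picture holds below threshold. Above threshold the fibre produces action potentials, or spikes. Their simplest description goes back to FitzHugh (1961) \cite{FitzHugh} and Nagumo et al. (1962) \cite{Nagumo}, and in dimensionless variables it reads
\begin{equation}\label{classical}
\frac{\partial V}{\partial T}=\frac{\partial^2V}{\partial X^2}+f(V)-W\,,\qquad
\frac{\partial W}{\partial T}=\eps(V-\gamma W)\,,
\end{equation}
where $f(V)=V(V-a)(1-V)$ and $W$ is a recovery variable. For $0<a<1/2$ and slow recovery a travelling spike was constructed by Hastings (1976) \cite{Hastings} and Carpenter (1977) \cite{Carpenter}. Its stability was proved by Jones (1984) \cite{Jones} and Yanagida (1985) \cite{Yanagida}.

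A neuron communicates by sequences of spikes, so one also needs to know what the fibre does to the intervals between them. For fixed $a$ and small $\eps$ the spike of Eq.~(\ref{classical}) returns to rest monotonically from below. According to the kinematic theory of impulse trains, see Elphick et al. (1990) \cite{Elphick}, a second spike is then slowed down and falls behind. The known travelling groups of spikes rely on oscillatory tails, see Evans et al. (1982) \cite{Evans} and Carter and Sandstede (2015) \cite{Carter}, or on degenerate values of the parameters, see Krupa et al. (1997) \cite{Krupa}. Real axons, on the other hand, can show a long depolarizing afterpotential, see Barrett and Barrett (1982) \cite{Barrett}, and a period of supernormal conduction that entrains successive impulses, see Kocsis et al. (1979) \cite{Kocsis}.

Cables with memory were introduced by Henry et al. (2008) \cite{Henry}, after Santamaria et al. (2006) \cite{Santamaria} had measured subdiffusion in spiny dendrites. Vitali, Castellani and Mainardi (2017) \cite{VCM} studied the passive cable with a Caputo time derivative of order $\alpha\in(0,1)$ and solved its main boundary problems by means of Wright functions. They observed that the response to an impulse lasts longer than for $\alpha=1$, and they suggested that this should affect neuronal communication once the firing threshold is taken into account. Effects of a fractional derivative on spike timing were found numerically by Teka et al. (2014) \cite{Teka} and Weinberg (2015) \cite{Weinberg}.

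Here we prove that the long response described in \cite{VCM} makes spikes lock into bursts. The model is
\begin{equation}\label{model}
\frac{\partial^\alpha V}{\partial T^\alpha}=\frac{\partial^2V}{\partial X^2}+f(V)-W+I\,,\qquad
\frac{\partial W}{\partial T}=\eps(V-\gamma W)\,,\qquad X\in\R\,,
\end{equation}
where $I(X,T)$ is an injected current. The derivative takes the whole past into account:
\[
D^\alpha\phi(T)=\int_0^\infty[\phi(T)-\phi(T-r)]\,\nu(r)\,dr\,,\qquad
\nu(r)=\frac{c_\alpha}{r^{1+\alpha}}\,,\quad c_\alpha=\frac{\alpha}{\Gamma(1-\alpha)}\,.
\]
For a cable at rest until $T=0$ this is the Caputo derivative used in \cite{VCM}. A travelling wave $(V,W)=(u,w)(\xi)$, with $\xi=cT-X$, $c>0$ and $I=0$, satisfies
\begin{equation}\label{profile}
\kappa D^\alpha u-u''=f(u)-w\,,\qquad w'=\beta(u-\gamma w)\,,\qquad \kappa=c^\alpha,\quad\beta=\eps/c\,.
\end{equation}

The constants in our result come from the limit $\eps\to0$. The cubic has the symmetry
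\begin{equation}\label{symmetry}
f(u_*-u)=w_*-f(u)\,,\qquad u_*=\tfrac23(1+a)\,,\quad w_*=\tfrac2{27}(1+a)(1-2a)(2-a)\,.
\end{equation}
We assume throughout that
\begin{equation}\label{assumptions}
0<\alpha<1\,,\qquad 0<a<\tfrac12\,,\qquad 0<\gamma<\frac{u_*}{w_*}=\frac{9}{(1-2a)(2-a)}\,,
\end{equation}
and we put $d_*=u_*-\gamma w_*>0$ and $\lambda=\gamma+1/a$. The function $f$ maps each of the intervals $[u_*-1,0]$ and $[u_*,1]$ onto $[0,w_*]$, with $f'\le-a$. Let $h_-$ and $h_+$ be the respective inverse functions, defined near $[0,w_*]$. The \emph{singular spike} $(\bar u,\bar w)(\tau)$ vanishes for $\tau<0$ and solves
\begin{equation}\label{singular}
\bar w'=\bar u-\gamma\bar w\,,\qquad \bar u=h_+(\bar w)\ \text{ for }0<\tau<\ell\,,\qquad \bar u=h_-(\bar w)\ \text{ otherwise},
\end{equation}
where $\bar w$ is continuous and $\ell$ is fixed by $\bar w(\ell)=w_*$. For $\tau>\ell$ we have $\bar w'<0$ and $\bar w'=-\lambda\bar w+O(\bar w^2)$. Hence the numbers
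\[
K=\lim_{\tau\to\infty}e^{\lambda\tau}\bar w(\tau)\,,\qquad M=\int_0^\infty\bar w\,d\tau
\]
are finite and positive. They depend only on $a$ and $\gamma$.

\begin{theorem}\label{existence}
Assume (\ref{assumptions}). There is $\eps_0>0$ such that, for every $0<\eps<\eps_0$ and every $N\ge1$, Eq.~(\ref{profile}) has a smooth solution with $c>0$ that tends to $(0,0)$ as $\xi\to\pm\infty$ and for which $u$ crosses the level $1/2$ exactly $2N$ times. As $\eps\to0$, the speed $c$ tends to a constant $c_0>0$, and the time $T_n$ between the $n$th and the $(n+1)$th upward crossing satisfies
\begin{equation}\label{law}
\lambda\eps\,T_n=\alpha\log\frac1\eps+(1+\alpha)\log\log\frac1\eps-\log\sum_{k=1}^n\frac1{k^{1+\alpha}}+C_*+o(1)\,,
\end{equation}
where $C_*=\log\big[K\Gamma(1-\alpha)\alpha^\alpha/(\gamma^2M\lambda^\alpha)\big]$. Both limits are uniform in $N$ and in $1\le n<N$.
\end{theorem}

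We call these waves \emph{bursts}. In the next statement, solutions of Eq.~(\ref{model}) are understood in the integral form (\ref{mild}) given below.

\begin{theorem}\label{stability}
Assume (\ref{assumptions}). If $\eps_0$ is small enough, each burst constructed in Theorem~\ref{existence} has the following properties.

(i) Let $B\subset\R\times[0,\infty)$ be bounded. There are $\iota,C>0$, depending on the burst and on $B$, such that if $I$ vanishes outside $B$ and $\|I\|_\infty\le\iota$, then the solution of Eq.~(\ref{model}) that equals the burst for $T\le0$ exists for all times and stays within $C\|I\|_\infty$ of the burst. Moreover, for some shift $\theta$,
\begin{equation}\label{convergence}
\lim_{T\to\infty}\ \sup_{X\in\R}\big|(V,W)(X,T)-(u,w)(cT-X+\theta)\big|=0\,.
\end{equation}

(ii) There is a bounded current, with bounded support in $\R\times[0,\infty)$, for which the solution that is at rest for $T\le0$ satisfies (\ref{convergence}).
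\end{theorem}

Earlier mathematical work on waves with a fractional time derivative is mainly about fronts. We refer to Volpert et al. (2013) \cite{Volpert} for a review, to Ishii (2023) \cite{Ishii} for the Fisher--KPP equation, and to Kitamachi and Ishii (2026) \cite{Kitamachi} for the existence and uniqueness of the scalar bistable front. The last two papers use the name asymptotic travelling waves for profiles with infinite memory. Single pulses in excitable media with coupling of infinite range were constructed by Faye and Scheel (2015) \cite{Faye}, for exponentially localized kernels; see also Schouten-Straatman and Hupkes (2019) \cite{Schouten} for lattices. The kernel $\nu$ does not even have a first moment, and its tail is the cause of the bursts. We know of no previous proof of Theorems~\ref{existence} and \ref{stability}, even for $N=1$.

We first prescribe the positions of all the transition layers and allow $u'$ to jump there, in the spirit of the method of Lin (1990) \cite{Lin}. The jumps are then evaluated by means of the Green function, and the positions are chosen so that they vanish. That spikes should lock where the tail of their predecessors changes sign is the idea of the kinematic theory \cite{Elphick}. For stability we use an exponential weight, as in Sattinger (1976) \cite{Sattinger}, together with an unweighted norm, as in Ghazaryan et al. (2011) \cite{Ghazaryan}.

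\section*{The travelling front and a comparison principle}

For $\re z\ge0$ we define
\begin{align*}
\A_z\phi(\xi)&=\kappa\int_0^\infty[\phi(\xi)-e^{-zr}\phi(\xi-r)]\,\nu(r)\,dr-\phi''(\xi)\,,\\
\K_z\phi(\xi)&=\beta\int_0^\infty e^{-(z+\beta\gamma)r}\phi(\xi-r)\,dr\,.
\end{align*}
These operators describe perturbations of the form $e^{czT}\phi(\xi)$. The index is omitted when $z=0$. For bounded solutions, Eq.~(\ref{profile}) is equivalent to $w=\K u$ and
\[
\NN(u):=\A u-f(u)+\K u=0\,.
\]
Unless stated otherwise, constants $C$ depend only on $\alpha,a,\gamma$.

Given a finite set $P$, we say that a function is \emph{regular off $P$} if it is locally Lipschitz, of class $C^1$ outside $P$, and piecewise $C^2$. Second derivatives are one-sided where necessary. The points of $P$ will always be at distance at least $1$ from each other. For $h>0$ we have
\[
|D^\alpha\phi(\xi)|\le Ch^{1-\alpha}\sup_{[\xi-h,\xi]}|\phi'|+Ch^{-\alpha}\sup_{(-\infty,\xi]}|\phi|\,.
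\]
So, for bounded $\kappa$ and $z$, the memory is a lower order term and the usual interior estimates hold. Namely, a bound for $\phi$ on $(-\infty,\xi_1)$ and a bound for $\A_z\phi$ on $(\xi_0,\xi_1)\setminus P$ give bounds for $\phi'$ and $\phi''$, off $P$, on compact subintervals. Along subsequences we can then pass to the limit in the equation and in the jumps of $\phi'$. We call this \emph{local compactness}.

The existence of the scalar front is the subject of \cite{Kitamachi}. For the reader's convenience we give a short proof of the facts that we need.

\begin{lemma}\label{front}
There are $\kappa_0>0$ and a smooth function $\Phi$, with bounded derivatives, such that
\[
\kappa_0D^\alpha\Phi-\Phi''=f(\Phi)\,,\qquad\Phi'>0\,,\qquad\Phi(-\infty)=0\,,\quad\Phi(+\infty)=1\,,
\]
and $\Phi+\Phi'\le Ce^{\xi\sqrt{a/2}}$.
\end{lemma}

\begin{proof}
Let $R$ and $\kappa_1$ be large. Given $\kappa\in[0,\kappa_1]$ and a continuous nondecreasing $v:[-R,R]\to[0,1]$, solve
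\[
(\A+1)u=v+f(v)\ \text{ in }(-R,R)\,,\qquad u=0\ \text{ on }(-\infty,-R]\,,\qquad u(R)=1\,.
\]
Since $\A\phi\ge0$ at an interior global maximum of $\phi$, the maximum principle and the Fredholm alternative give a unique solution. The map $v\mapsto v+f(v)$ is increasing from $[0,1]$ onto itself. Hence $0\le u\le1$, and comparison of $u$ with its translates shows that $u$ is nondecreasing. Send $(v,\kappa)$ to the pair formed by $u$ and the point of $[0,\kappa_1]$ nearest to $\kappa+u(0)-a$. Schauder's theorem gives a fixed point. It satisfies $\A u=f(u)$; moreover $\kappa=0$ if $u(0)<a$, and $\kappa=\kappa_1$ if $u(0)>a$.

The energy $E=\frac12u'^2+\int_0^uf$ satisfies $E(-R)\ge0$ and $E'=\kappa u'D^\alpha u\ge0$. Therefore $u'\ge c_1>0$ wherever $a/4\le u\le a$, and consequently $D^\alpha u\ge c_2>0$ wherever $a/2\le u\le a$. Here $c_1,c_2$ do not depend on $R$ or $\kappa_1$. If $\kappa=0$, then $E$ is a constant not smaller than $\int_0^1f>0$. This bounds $u'$ from below wherever $u\le a$, and forces $u(0)>a$ for large $R$. So in all cases $u(0)\ge a$. At a point of $(0,1)$ where $u'\le1$ we now get $1\ge E\ge\kappa c_2a/2$. With $\kappa_1>2/(ac_2)$ it follows that $\kappa<\kappa_1$ and $u(0)=a$.

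As $R\to\infty$, local compactness gives $\kappa_0\ge0$ and a nondecreasing solution $\Phi$ on $\R$ with $\Phi(0)=a$ and $\Phi'(0)\ge c_1$. Its limits are zeros of $f$ different from $a$, hence $0$ and $1$. Its energy is not constant, so $\kappa_0>0$. Smoothness follows by differentiating the equation. If $\Phi'(\xi_0)=0$, then $0\le\Phi'''(\xi_0)=\kappa_0D^\alpha\Phi'(\xi_0)\le0$, so that $\Phi'$ and $\Phi$ vanish on $(-\infty,\xi_0]$. The equation is then a Volterra equation with zero data, and $\Phi\equiv0$, which is false. Finally, near $-\infty$ the inequality $E\ge0$ gives $\Phi'\ge\sqrt{a/2}\,\Phi$, and convexity gives $\Phi'(\xi)\le\Phi(\xi+1)$.
\end{proof}

We put $c_0=\kappa_0^{1/\alpha}$. By (\ref{symmetry}), the \emph{back} $u_*-\Phi$ solves the first equation of (\ref{profile}) with $\kappa=\kappa_0$ and $w=w_*$. Front and back have the same linearization
\[
L=\kappa_0D^\alpha-\partial_\xi^2-f'(\Phi)\,,\qquad L\Phi'=0\,.
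\]

We need a strict supersolution of $L$ away from the origin. For $e_k=e^{-k|\xi|}$ we have $e_k(\xi)-e_k(\xi-r)\le e_k(\xi)\min(1,kr)$. Hence, for a large fixed $k$ and $\xi\ne0$,
\[
-Le_k\ge(k^2-Ck^\alpha-C)\,e_k\ge e_k\,.
\]
Also $L1=-f'(\Phi)\ge3a/4$ outside a compact set. Thus $L(1-B_1e_k)\ge3a/4$ off $0$ if $B_1$ is large, and then $1-B_1e_k+B_2\Phi'\ge1/2$ if $B_2$ is large. The function $B_2\Phi'-B_1e_k$ tends to zero at $\pm\infty$ with two derivatives. Cutting it off far from the origin, we obtain a compactly supported $h_0$ with
\begin{equation}\label{hzero}
1+h_0\ge\tfrac12\,,\qquad L(1+h_0)\ge a/2\quad\text{off }0\,.
\end{equation}
Put $H_0=1+\|h_0\|_\infty+\|h_0'\|_\infty$, and fix $b>0$ so small that
\[
(6b+9b^2)H_0\le a/12\,,\qquad 16b^2\le a/2\,.
\]
Let $Q$ be real and bounded. A \emph{barrier} for $\A+Q$ off $P$ is a function $H$, regular off $P$, such that $\frac12\le H\le H_0$, $|H'|\le H_0$, and $(\A+Q)H\ge a/3$ off $P$. For a positive weight $m$ we write $\|\phi\|_m=\sup_{\R\setminus P}|\phi|/m$.

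\begin{lemma}\label{comparison}
Suppose that $\A+Q$ has a barrier off $P$. Let $\phi$ and $\Psi$ be regular off $P$ and of size $O(1+e^{2b\xi})$, and let $\re z\ge0$.

(i) If $\Psi\ge0$, $\Psi\ge|\phi|$ on $P$, and $(\A+Q)\Psi\ge|(\A_z+Q)\phi|$ off $P$, then $|\phi|\le\Psi$.

(ii) If $\phi$ is real, $\phi\ge0$ on $P$, and $(\A+Q)\phi\ge0$ off $P$, then $\phi\ge0$.

(iii) If $m$ is a sum of exponentials $e^{s\xi}$ with $0\le s\le2b$, then
\[
\|\phi\|_m\le C\big(\|(\A_z+Q)\phi\|_m+\max_P|\phi|/m\big)\,.
\]
\end{lemma}

\begin{proof}
Since $e^{-sr}\le1$, for $0\le s\le3b$ we have, off $P$,
\begin{equation}\label{expbarrier}
(\A+Q)(He^{s\xi})\ge e^{s\xi}\big[(\A+Q)H-2s|H'|-s^2H\big]\ge\tfrac a4e^{s\xi}\,.
\end{equation}
For $\varpi=(1+h^2\xi^2)^{\alpha/4}$ we have $|\varpi(\xi)-\varpi(\xi-r)|\le C\min(hr,(hr)^{\alpha/2})$, and so $\A(H\varpi)-\varpi\A H=O(h^\alpha)$. If $h$ is small, $\Psi_1=H(\varpi+e^{3b\xi})$ is therefore a strict supersolution, and $\phi/\Psi_1\to0$ at $\pm\infty$.

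Let $t$ be the maximum of $|\phi|/(\Psi+\epsilon\Psi_1)$, where $\epsilon>0$. If $t>1$, it is attained at some $\xi_0\notin P$. After multiplication by a unimodular constant, $\phi(\xi_0)>0$. At this point
\[
\re(\A_z+Q)\phi\ge t(\A+Q)(\Psi+\epsilon\Psi_1)>|(\A_z+Q)\phi|\,,
\]
which is impossible. Letting $\epsilon\to0$ proves (i). The same argument at a positive maximum of $-\phi/\Psi_1$ proves (ii). For (iii), take a multiple of $Hm$ as $\Psi$ and use (\ref{expbarrier}).
\end{proof}

By (\ref{hzero}) the lemma applies to $L+t$ with $P=\{0\}$, for every $t\ge0$. For large $t$, the operator $L+t$ with the condition $\phi(0)=0$ is inverted on bounded functions by a Neumann series around $t-\partial_\xi^2$. By the method of continuity, for each bounded continuous $r$ there is then a unique bounded $\phi$ with $\phi(0)=0$ and $L\phi=r$ off $0$. We define
\[
J(r)=\phi'(0^+)-\phi'(0^-)\,,\qquad\text{so that}\qquad L\phi=r-J(r)\,\delta_0\,,
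\]
where $\delta_x$ is the Dirac mass at $x$. The nonlinear part of $f$ will be denoted by
\[
g(u)=f(u)+au=(1+a)u^2-u^3\,.
\]

\begin{lemma}\label{solvability}
(i) $J(1)>0$, $J(D^\alpha\Phi)>0$, and $J(g'(\Phi))=aJ(1)$.

(ii) Consider a sequence along which $\kappa\to\kappa_0$ and $z\to0$, with $\re z\ge0$. Suppose that $\rho>0$, that $|\psi|\le C\rho(1+e^{2b\xi})$ on $\R$, and that on intervals exhausting $\R$ the function $\psi$ is regular off $0$ and satisfies
\[
(\A_z-f'(\Phi))\psi=r+\mu\delta_0\,.
\]
If $r/\rho$ converges locally uniformly to a bounded continuous $r_\infty$, then $\mu/\rho\to-J(r_\infty)$.

(iii) Let $\kappa=\kappa_0$, $\re z\ge0$ and $z\ne0$. If $\phi\in C^2(\R)$ is $O(1+e^{2b\xi})$ and $(\A_z-f'(\Phi))\phi=0$, then $\phi=0$.
\end{lemma}

\begin{proof}
(i) If $r>0$, the corresponding $\phi$ is nonnegative, so $J(r)\ge0$. Equality would give $\phi'(0^\pm)=0$ and $\phi''(0^\pm)=\kappa_0D^\alpha\phi(0)-r(0)<0$, which contradicts $\phi\ge0$. The smooth function $\phi=\Phi'/\Phi'(0)-1$ shows that $J(f'(\Phi))=0$.

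(ii) By local compactness, along subsequences $\psi/\rho\to\psi_\infty$ and $\mu/\rho\to\mu_\infty$, with $L\psi_\infty=r_\infty+\mu_\infty\delta_0$. Subtract a multiple of $\Phi'$ so that $\psi_\infty(0)=0$. By Lemma~\ref{comparison}, the result is the function that defines $J(r_\infty)$.

(iii) Lemma~\ref{comparison}(i) gives $|\phi|\le|\phi(0)|\,\Phi'/\Phi'(0)$. If $\phi\ne0$, we may therefore assume $\phi(0)=\Phi'(0)$ and $|\phi|\le\Phi'$. Subtracting the equations for $\phi$ and $\Phi'$ at the origin, we find
\[
\kappa_0\int_0^\infty\big[\Phi'(-r)-\re(e^{-zr}\phi(-r))\big]\nu(r)\,dr+(\Phi'-\re\phi)''(0)=0\,.
\]
The integrand and the last term are nonnegative, so both vanish. Hence $\re z=0$ and $\phi=e^{-z\xi}\Phi'$ for $\xi<0$. The equation on $\xi<0$ now reads $z^2\Phi'=2z\Phi''$. So $z$ is real, and $z=0$, a contradiction.
\end{proof}

\section*{The Green function in the moving frame via Laplace Transform}

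Linearization at the rest state gives the operator $\RR_z=\A_z+a+\K_z$. On $e^{s\xi}$ the operator $\RR=\RR_0$ acts as multiplication by
\[
\Delta(s)=\kappa s^\alpha-s^2+A(s)\,,\qquad A(s)=a+\frac{\beta}{s+\beta\gamma}=a\,\frac{s+\beta\lambda}{s+\beta\gamma}\,.
\]
Its Green function is the inverse two-sided Laplace Transform
\[
G(\xi)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{e^{s\xi}}{\Delta(s)}\,ds\,.
\]
From now on $\kappa$ is close to $\kappa_0$ and $0<\beta\le1$.

\begin{lemma}\label{green}
We have $|G(\xi)|\le C\min(1,e^{4b\xi})$ on $\R$. For $\xi>0$,
\begin{align}
G(\xi)&=-\frac{\beta}{a^2}\,e^{-\lambda\beta\xi}+G_1(\xi)\,,\qquad|G_1^{(j)}(\xi)|\le C\xi^{-1-\alpha-j}\quad(j=0,1)\,,\label{G}\\
G_1(\xi)&=\kappa c_\alpha\Big(\frac{\gamma}{a\lambda}\Big)^2\xi^{-1-\alpha}\Big[1+O\Big(\xi^{-\alpha}+\frac1{\beta\xi}\Big)\Big]\,.\label{Gone}
\end{align}
\end{lemma}

\begin{proof}
In the strip $0\le\re s\le4b$ we have $\re\Delta\ge a/2+(\im s)^2$. Integration along either edge gives the first bound.

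Choose $\vartheta\in(\pi/2,3\pi/4)$ with $\alpha\vartheta<\pi/2$ and $\cot^2\vartheta\le a\gamma/2$. For $\pi/2\le|\arg s|\le\vartheta$ we have $\re A\ge a-\gamma^{-1}\cot^2\vartheta\ge a/2$, $\re\Delta\ge a/2+|s|^2/C$, and $|s+\beta\gamma|\ge\beta/C$. For $\xi>0$ we may thus move the contour to the rays $\arg s=\pm\vartheta$. The term $1/A=1/a-\beta a^{-2}/(s+\beta\lambda)$ gives the exponential in (\ref{G}). On the rays the remainder satisfies both
\[
\frac1\Delta-\frac1A=O(|s|^\alpha)\qquad\text{and}\qquad
\frac1\Delta-\frac1A=-\frac{\kappa s^\alpha}{A(0)^2}+O\Big(|s|^{2\alpha}+\frac{|s|^{1+\alpha}}\beta\Big)\,.
\]
The first estimate gives the bounds for $G_1$ and $G_1'$. The second gives (\ref{Gone}), because $A(0)=a\lambda/\gamma$ and, by Hankel's formula, $-s^\alpha$ corresponds to $c_\alpha\xi^{-1-\alpha}$.
\end{proof}

The negative exponential is the refractory effect of the recovery variable. The positive algebraic term is the long response of the fractional cable, and in the end it dominates. Its coefficient $c_\alpha$ vanishes at $\alpha=1$.

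Lemma~\ref{green} implies $\|G\|_{L^1}\le C$. Hence a bounded solution of $\RR U=S$ is $U=G*S$, whenever $S$ is a bounded function plus finitely many Dirac masses. We apply this on intervals where the potential is small.

\begin{lemma}\label{quiet}
There is $\eta_0>0$ with the following property. Let $|U|+|U'|\le C$ on $\R$ and $|U|\le\eta_0$ on $\Omega=(\xi_0,\xi_1)$. Suppose either that $j=0$ and
\[
U=G*\Big(g(U)+\sum_{x\in P}\mu_x\delta_x\Big)\,,\qquad P\cap\Omega=\emptyset\,,\quad|\mu_x|\le C\,,
\]
or that $j=1$ and $U'=G*g(U)'$. Then $|U^{(j)}|\le Cm_j$ on $\Omega$, where
\[
m_j=\beta^je^{-2\lambda\beta t/3}+\beta^{j+\alpha}+(1+t)^{-j-\alpha}+e^{2b(\xi-\xi_1)}\,,\qquad t=\xi-\xi_0\,.
\]
If $\xi_0=-\infty$, only the last term is needed.
\end{lemma}

\begin{proof}
The sources on $[\xi_1,\infty)$ contribute $O(e^{4b(\xi-\xi_1)})$. Those on $(-\infty,\xi_0]$ contribute $O(\beta^je^{-\lambda\beta t}+(1+t)^{-j-\alpha})$; for $j=1$ this follows by integrating by parts over $(-\infty,\xi_0-1]$.

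Next, $|G|*(m_j\one_\Omega)\le C_0m_j$ on $\Omega$, with $C_0$ independent of $\Omega$ and $\beta$. This is clear for the part of $G$ on the negative half-line, and for the second and fourth terms of $m_j$. The remaining convolutions, taken over $(0,t)$, satisfy
\begin{align*}
\beta e^{-\lambda\beta t}*e^{-2\lambda\beta t/3}&\le Ce^{-2\lambda\beta t/3}\,,\\
(1+t)^{-1-\alpha}*(1+t)^{-j-\alpha}&\le C(1+t)^{-j-\alpha}\,,\\
(1+t)^{-1-\alpha}*e^{-2\lambda\beta t/3}&\le C(e^{-2\lambda\beta t/3}+\beta^\alpha)\,,\\
\beta e^{-\lambda\beta t}*(1+t)^{-j-\alpha}&\le C\beta^j(e^{-\lambda\beta t}+\beta^\alpha)\,.
\end{align*}
For the last two, split the integral where the argument of the algebraic factor equals $1/\beta$. Since $|g(U)^{(j)}|\le C\eta_0|U^{(j)}|$ on $\Omega$, the finite number $\sup_\Omega|U^{(j)}|/m_j$ is at most $C$ plus half of itself when $\eta_0$ is small. If $\xi_0=-\infty$, use the weight $\epsilon+e^{2b(\xi-\xi_1)}$ and let $\epsilon\to0$.
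\end{proof}

\section*{Solution of the Pinned Problem}

Let $\Phi_\eps$ be a smooth cut-off of $\Phi$, equal to $0$ for $\xi\le-\eps^{-1/2}$ and to $1$ for $\xi\ge\eps^{-1/2}$, such that $\|\Phi_\eps-\Phi\|_{C^2}\to0$ as $\eps\to0$. We put
\[
\Lambda=\log\frac1\eps\,,\qquad\eta=\frac1\Lambda+\|\Phi_\eps-\Phi\|_{C^2}\,,\qquad
\sigma=\frac{e^{-C_*}\eps^\alpha}{\Lambda^{1+\alpha}}\,,\qquad Z_n=\sum_{k=1}^n\frac1{k^{1+\alpha}}\,.
\]
Because $\alpha<1$, we have $\eps\Lambda=o(\sigma)$. We let the $2N$ parameters $\kappa,\ell_1,\dots,\ell_N,\tau_1,\dots,\tau_{N-1}$ vary in the box
\begin{equation}\label{box}
|\kappa-\kappa_0|\le\eps\Lambda\,,\qquad|\ell_n-\ell|\le\eta\,,\qquad\tfrac12\sigma Z_n\le e^{-\lambda\tau_n}\le2\sigma Z_n\,.
\end{equation}
Then $\beta=\eps\kappa^{-1/\alpha}$ is comparable to $\eps$, and $\tau_n=(1+o(1))\,\alpha\Lambda/\lambda$. All symbols $O$ and $o$ refer to $\eps\to0$. They are uniform in $N$, in $n$ and in the box.

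The fronts and the backs are placed at
\[
p_1=0\,,\qquad q_n=p_n+\ell_n/\beta\,,\qquad p_{n+1}=p_n+\tau_n/\beta\,.
\]
These $2N$ points are the \emph{pins}, and they form the set $P$. Let $w^0$ be continuous, vanish for $\xi\le0$, and solve $(w^0)'=\beta(h_\pm(w^0)-\gamma w^0)$, with the sign $+$ on the intervals $(p_n,q_n)$ and $-$ elsewhere. By induction on $n$,
\begin{equation}\label{wzero}
w^0(p_n)=O(\sigma)\,,\qquad w^0(q_n)=w_*+d_*(\ell_n-\ell)+O(\eta^2)\,,
\end{equation}
and $w^0(p_n+\tau/\beta)\to\bar w(\tau)$ locally uniformly in $\tau\in\R$. Our approximate burst is
\[
u^0=h_-(w^0)+\big(h_+(w^0)-h_-(w^0)\big)\sum_{n=1}^N\big[\Phi_\eps(\xi-p_n)-\Phi_\eps(\xi-q_n)\big]\,.
\]

Within distance $3\eps^{-1/2}$ of a pin, $u^0$ differs from the translated front or back by $O(\eta)$, with two derivatives off the pin. At distance more than $\eps^{-1/2}$ from $P$ we have $f(u^0)=w^0$, and the first two derivatives of $u^0$ are $O(\eps)$. Moreover $\K u^0=w^0+O(\eps^{1/2})$. Let $\|\cdot\|_{\rm out}$ be the supremum over the points at distance at least $2\eps^{-1/2}$ from $P$. Since the mass of $\nu$ beyond $\eps^{-1/2}$ is $O(\eps^{\alpha/2})$, we obtain, off $P$,
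\begin{equation}\label{residual}
\|\NN(u^0)\|_\infty\le C\eta\,,\qquad\|\NN(u^0)\|_{\rm out}\le C\eps^{\alpha/2}\,.
\end{equation}

If $\|u-u^0\|_\infty=o(1)$, then
\[
H=1+\sum_{x\in P}h_0(\xi-x)
\]
is a barrier for $\A-f'(u)$ off $P$. Within distance $\eps^{-1/2}$ of a pin this follows from (\ref{hzero}), because the other pins contribute $o(1)$. Elsewhere $H=1$, $\A H=o(1)$ and $-f'(u)\ge a-o(1)$.

\begin{lemma}\label{pinned}
For small $\eps$ there is a function $u$, regular off $P$ and equal to $u^0$ on $P$, such that
\begin{equation}\label{pinnedeq}
\NN(u)=\sum_{x\in P}\mu_x\delta_x\,,\qquad\|u-u^0\|_\infty\le C\eta\,,\qquad\|\K u-w^0\|_\infty=o(\eta)\,.
\end{equation}
We have $|u'|+|\mu_x|\le C$, and the numbers $\mu_x$ depend continuously on the parameters.
\end{lemma}

\begin{proof}
Consider, on bounded functions, the linear problem
\[
(\A+Q+\K)\phi=r\ \text{ off }P\,,\qquad\phi=0\ \text{ on }P\,,\qquad Q=t-f'(u^0)\,,\quad0\le t\le t_0\,.
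\]
Here $t_0$ is a constant so large that for $t=t_0$ the problem is solved by a Neumann series around $t_0-\partial_\xi^2$. Put $\omega=\K\phi$. Lemma~\ref{comparison} gives
\begin{equation}\label{fast}
\|\phi\|_\infty\le C(\|r\|_\infty+\|\omega\|_\infty)\,.
\end{equation}

Let $\xi_0$ be at distance at least $3\eps^{-1/2}$ from $P$, and put $Q_0=Q(\xi_0)\ge a/2$. On $|\xi-\xi_0|\le\eps^{-1/2}$ the oscillation of $Q$ is $O(\eps^{1/2})$, and that of $\omega$ is $O(\eps^{1/2}\|\phi\|_\infty)$. So on this interval $\psi=\phi+\omega(\xi_0)/Q_0$ satisfies
\[
|(\A+Q_0)\psi|\le\|r\|_{\rm out}+C\eps^{1/2}\|\phi\|_\infty\,.
\]
Take a smooth $\chi\ge0$ with $\chi(0)=0$ and $\chi=2$ outside $(-1,1)$. The operator $\A$ applied to $\chi(\eps^{1/2}(\xi-\xi_0))$ is $O(\eps^{\alpha/2})$. By evaluating at a positive maximum of $\pm\psi-\|\psi\|_\infty\chi(\eps^{1/2}(\xi-\xi_0))$, if there is one, we obtain
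\[
|\phi(\xi_0)+\omega(\xi_0)/Q_0|\le C(\|r\|_{\rm out}+\eps^{\alpha/2}\|\phi\|_\infty)\,.
\]
The equation $\omega'=\beta(\phi-\gamma\omega)$ therefore takes the form $\omega'+\beta k\omega=\beta r_1$ with $k(\xi)\ge\gamma$. Here $r_1$ obeys the last bound away from the pins, and $r_1=\phi$ within distance $3\eps^{-1/2}$ of them. The pins are at least $1/(C\eps)$ apart, so
\begin{equation}\label{slow}
\|\omega\|_\infty\le C(\|r\|_{\rm out}+\eps^{\alpha/2}\|\phi\|_\infty)\,.
\end{equation}
Together with (\ref{fast}) this gives $\|\phi\|_\infty\le C\|r\|_\infty$. By the method of continuity the problem is solvable for $t=0$.

For $u=u^0+\phi$ we have to solve this problem with $r=-\NN(u^0)+O(\phi^2)$. By (\ref{residual}), the contraction principle gives a unique solution in a ball of radius $C\eta$. Then (\ref{slow}) gives $\|\K\phi\|_\infty=O(\eps^{\alpha/2}+\eta^2)=o(\eta)$. The interior estimates bound $u'$, and hence its jumps $-\mu_x$. Continuity in the parameters follows from uniqueness and local compactness.
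\end{proof}

For this $u$ we define
\[
\LL_z=\A_z-f'(u)+\K_z=\RR_z-g'(u)\,.
\]
Let $m$ be a sum of exponentials $e^{s\xi}$ with $\eps^{1/2}\le s\le2b$. Then $\|\K_z\phi\|_m\le C\eps^{1/2}\|\phi\|_m$. So Lemma~\ref{comparison}(iii) gives, whenever $\|\phi\|_m<\infty$ and $\re z\ge0$,
\begin{equation}\label{weighted}
\|\phi\|_m\le C\big(\|\LL_z\phi\|_m+\max_P|\phi|/m\big)\,.
\end{equation}

\section*{Locking of the interspike intervals}

We now study one pin at a time and move the origin to it. We put $U=u$ if the pin is a front and $U=u_*-u$ if it is a back. In both cases $g'(U)=g'(u)$, and $U-\Phi\to0$ uniformly on $|\xi|\le\Lambda^2$. We use the weight
\[
m(\xi)=e^{\sqrt\eps\,\xi}+e^{2b\xi}\,.
\]
It satisfies $m\ge1/2$ for $\xi\ge-\Lambda^2$, and $e^{b\xi}\le e^{-b|\xi|/2}m$ everywhere. Thus, for $|\xi|\ge\Lambda^2$, the ratio $e^{b\xi}/m$ is smaller than any power of $\eps$.

The trace left near the pin by everything that came before it is measured by
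\[
Y_0=G*\Big[\one_{\xi<-\Lambda^2}\Big(g(u)+\sum_{x\in P}\mu_x\delta_x\Big)\Big]\,,\qquad
Y_1=G*\big[\one_{\xi<-\Lambda^2}\,g(U)'\big]\,.
\]
Both functions are bounded. The first will fix the intervals, and the second will decide stability.

\begin{lemma}\label{trace}
(i) At the front $p_{n+1}$ we have $|u-Y_0|\le Ce^{b\xi}+o(\sigma)m$ on $\R$, and
\[
Y_0=\frac Ka\big(\sigma Z_n-e^{-\lambda\tau_n}\big)+o(\sigma)\qquad\text{on }|\xi|\le\Lambda^2\,.
\]

(ii) Suppose that all the $\mu_x$ vanish. Put $d=\beta\lambda Ke^{-\lambda\tau_n}/a$ at the front $p_{n+1}$, and $d=\beta d_*/a$ at a back. Then $|U'-Y_1|\le Ce^{b\xi}+o(d)m$ on $\R$, and $Y_1=d+o(d)$ on $|\xi|\le\Lambda^2$.
\end{lemma}

\begin{proof}
\emph{Fronts.} We treat $j=0$ and $j=1$ together, assuming for $j=1$ that all the $\mu_x$ vanish. There are constants $\tau_0$ and $R$ such that $|u|\le\eta_0$ on $(-\infty,p_1-R)$ and on each interval $(p_k+\tau_0/\beta,\,p_{k+1}-R)$. Lemma~\ref{quiet} gives
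\begin{align}
|u^{(j)}|&\le C\min(1,e^{2b(\xi-p_1)})\qquad\text{on }\R\,,\label{foot}\\
|u^{(j)}|&\le C\big(\beta^je^{-2\lambda\tau/3}+e^{2b(\xi-p_{k+1})}\big)\qquad\text{for }\tau=\beta(\xi-p_k)\in[\tau_0+1,\tau_k]\,.\label{gap}
\end{align}
Here we used $\beta^\alpha\le C\sigma^{2/3}$. For $j=0$ the bound (\ref{gap}) extends to $0\le\tau\le\tau_k$.

Now let $p_{n+1}=0$. By (\ref{gap}),
\[
|g(u)^{(j)}|\le C\big(\beta^j\sigma^{4/3}+\min(1,e^{2b\xi})\big)\qquad\text{for }\xi\ge-1/\beta\,.
\]
The function $u^{(j)}-Y_j$ is generated by the sources on $\xi\ge-\Lambda^2$. Hence it is bounded by
\[
C\beta^j\sigma^{4/3}\min(1,e^{4b(\xi+\Lambda^2)})+Ce^{b\xi}\,.
\]
This proves the bounds on $\R$, since $d$ is comparable to $\beta\sigma$.

Let $|\xi|\le\Lambda^2$. The sources on $(-1/\beta,-\Lambda^2)$ contribute $o(\beta^j\sigma)$ to $Y_j$. The Dirac masses contribute $O(\beta)=o(\sigma)$ to $Y_0$. For $j=1$ we integrate by parts, with a boundary term $O(\beta\sigma^{4/3})$. In both cases we arrive at
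\[
Y_j(\xi)=\int_{-\infty}^{-1/\beta}G^{(j)}(\xi-\xi')\,g(u(\xi'))\,d\xi'+o(\beta^j\sigma)\,.
\]
The terms $e^{2b(\xi'-p_k)}$ in (\ref{foot}) and (\ref{gap}) account for $O(\beta^{1+j})$ in total, which is negligible. Apart from them, on the $k$th period $g(u(p_k+\tau/\beta))$ is dominated by $Ce^{-4\lambda\tau/3}$. It converges to $g(\bar u(\tau))$ for $\tau\ne0,\ell$, uniformly in $k$. From (\ref{singular}) we get $g(\bar u)=a(\bar w'+\lambda\bar w)$, and therefore
\[
\int_0^\infty e^{\lambda\tau}g(\bar u)\,d\tau=aK\,,\qquad\int_0^\infty g(\bar u)\,d\tau=a\lambda M\,.
\]

Consider first the exponential in (\ref{G}). The periods $k<n$ give $O(\beta^j\sigma^2)$. By dominated convergence, the period $k=n$ gives
\[
-(-\lambda\beta)^j\,\frac Ka\,e^{-\lambda\tau_n}(1+o(1))\,.
\]
Consider next $G_1$. The second half of the period $k=n$ gives $O(\beta^{j+\alpha}\sigma^{2/3})$, which is negligible. On the rest of that period, and on each period $k<n$, the distance $\beta(\xi-\xi')$ is comparable to
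\[
\tau_k+\dots+\tau_n=(1+o(1))(n-k+1)\,\alpha\Lambda/\lambda\,.
\]
For $j=1$ the total is thus $O(\beta^{1+\alpha}\Lambda^{-2-\alpha})=o(\beta\sigma)$. For $j=0$ we use (\ref{Gone}), the identity $\kappa\beta^\alpha=\eps^\alpha$, and dominated convergence on each period. The total is
\[
(1+o(1))\,\eps^\alpha c_\alpha\Big(\frac\gamma{a\lambda}\Big)^2a\lambda M\Big(\frac{\alpha\Lambda}\lambda\Big)^{-1-\alpha}Z_n=(1+o(1))\,\frac Ka\,\sigma Z_n\,,
\]
by the definition of $C_*$. This completes the case of the fronts.

\emph{Backs.} Here $U'=G*g(U)'$. Moreover $|U|\le\eta_0$ on $(-2\tau'/\beta,-R)$, for a small constant $\tau'>0$ and a large constant $R$. Lemma~\ref{quiet} gives $|U'|\le C(\beta+e^{2b\xi})$ for $\xi\ge-\tau'/\beta$. Put $\xi_*=-1/(\beta\Lambda)$. Since $U-\Phi=o(1)$ on $(\xi_*,0)$,
\[
|g(U)'|\le o(\beta)+C\min(1,e^{2b\xi})\qquad\text{for }\xi\ge\xi_*\,.
\]
As before, this gives the bound on $\R$. It also shows that the sources on $(\xi_*,-\Lambda^2)$ contribute $o(\beta)$ to $Y_1$. On $(-\infty,\xi_*)$ we integrate by parts. For $|\xi|\le\Lambda^2$ the boundary term is $o(\beta)$, and $G_1'$ contributes $O((\beta\Lambda)^{1+\alpha})=o(\beta)$. What remains is
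\[
Y_1=\frac{\lambda\beta}{a^2}\int_{-\infty}^0e^{\lambda\tau}g\big(u_*-\bar u(\ell+\tau)\big)\,d\tau+o(\beta)\,.
\]
Since $g(u_*-\bar u)=w_*+au_*-a(\bar w'+\lambda\bar w)$, the integral is $(w_*+au_*)/\lambda-aw_*=ad_*/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{existence}]
We claim that
\begin{align}
\mu_{p_1}&=J(D^\alpha\Phi)\,(\kappa-\kappa_0)+o(\eps\Lambda)\,,\label{muone}\\
\mu_{q_n}&=d_*J(1)\,(\ell_n-\ell)+o(\eta)\,,\label{muback}\\
\mu_{p_{n+1}}&=KJ(1)\,(e^{-\lambda\tau_n}-\sigma Z_n)+o(\sigma)\,.\label{mufront}
\end{align}
It is enough to prove each formula along a sequence $\eps\to0$, with arbitrary $N$, $n$ and parameters, for which the main term divided by $\eps\Lambda$, $\eta$ or $\sigma$, respectively, converges.

At $p_{n+1}$ put $\psi=u-Y_0-\Phi$. Off $P$ we have
\[
\LL\psi=\one_{\xi\ge-\Lambda^2}\,g(u)-g(\Phi)-g'(u)\psi-(\kappa-\kappa_0)D^\alpha\Phi-\K\Phi\,.
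\]
Since $D^\alpha\Phi=O(e^{b\xi})$ and $\K\Phi=O(\eps e^{b\xi})$, the last two terms are $o(\sigma)m$. By Lemma~\ref{trace}, the first three terms are $o(\sigma)m$ for $|\xi|>\Lambda^2$. For $|\xi|\le\Lambda^2$ their sum is
\[
g'(u)Y_0+O\big((u-\Phi)^2\big)=g'(u)Y_0+o(1)(|\psi|+\sigma)\,.
\]
By (\ref{wzero}) we have $\psi(0)=O(\sigma)$, while $\psi=o(\sigma)m$ at the other pins. The norm $\|\psi\|_m$ is finite, so (\ref{weighted}) gives $\|\psi\|_m\le C\sigma$. Consequently, locally uniformly,
\[
(\A-f'(\Phi))\psi=g'(\Phi)Y_0(0)+o(\sigma)+\mu_{p_{n+1}}\delta_0\,.
\]
Lemma~\ref{solvability} gives $\mu_{p_{n+1}}=-aJ(1)Y_0(0)+o(\sigma)$, which is (\ref{mufront}).

At $p_1$ put $\psi=u-\Phi$. Then $\LL\psi=O(\psi^2)-(\kappa-\kappa_0)D^\alpha\Phi-\K\Phi$ off $P$. We have $\psi=o(1)$ on $\xi\le\Lambda^2$ and $\psi(0)=0$, and $\|\psi\|_m$ is finite by (\ref{foot}). The same argument gives $\|\psi\|_m\le C\eps\Lambda$, and then (\ref{muone}).

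At $q_n$ put $\psi=(U-\Phi)\one_{|\xi|<\eps^{-1/2}}$, which is $O(\eta)$. By (\ref{symmetry}), near the pin $\A U-f(U)=\K u-w_*-\mu_{q_n}\delta_0$. On $|\xi|\le\Lambda^2$ the truncation changes the memory term by $O(\eps^{\alpha/2})$. So (\ref{wzero}) and (\ref{pinnedeq}) give there
\[
(\A-f'(\Phi))\psi=d_*(\ell_n-\ell)+o(\eta)-\mu_{q_n}\delta_0\,,
\]
and Lemma~\ref{solvability} gives (\ref{muback}).

For $\eps$ below a threshold independent of $N$, each of the $2N$ continuous functions $\mu_x$ thus has opposite signs on the corresponding pair of faces of the box (\ref{box}). By the Poincar\'e--Miranda theorem they have a common zero. At this zero $(u,\K u)$ solves Eq.~(\ref{profile}), and it is smooth with bounded derivatives.

By (\ref{foot}), $u\to0$ at $-\infty$. For large $\xi$ we have $|u|\le C\eta$. Then $u=G*g(u)$ gives $\limsup_{+\infty}|u|\le C\eta\limsup_{+\infty}|u|$, so $u\to0$ at $+\infty$. The same limits hold for $w=\K u$. At each pin $U\to\Phi$ locally in $C^1$, and $\Phi'>0$. Away from the pins $u$ is close to $[u_*-1,0]$ or to $[u_*,1]$, and $u_*>2/3$. Hence $u$ crosses $1/2$ exactly once at bounded distance from each pin, and nowhere else. In particular $\eps T_n=\tau_n+O(\eps)$. Finally (\ref{mufront}) gives $e^{-\lambda\tau_n}=\sigma Z_n(1+o(1))$, which is (\ref{law}).
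\end{proof}

\section*{The linearized problem}

Let $u$ now be a burst, with $p_1=0$. We write $\|\phi\|_b=\sup e^{-b\xi}|\phi|$, and $L^2_b$ for the space of functions with $e^{-b\xi}\phi\in L^2(\R)$. By (\ref{foot}), $u'$ belongs to both spaces, and $\LL_0u'=0$.

On $L^2_b$ the operator $\RR_z$ is defined for $\re z>-b$. It is the multiplier
\[
\kappa(s+z)^\alpha-s^2+a+\frac\beta{s+z+\beta\gamma}\,,\qquad s=b+ik\,,\quad k\in\R\,,
\]
whose real part is at least $a/2+k^2+\kappa\cos(\alpha\pi/2)|s+z|^\alpha$. Hence $\|\RR_z^{-1}\|\to0$ as $|z|\to\infty$. So there is $z_0$, independent of $\eps$ and $N$, such that $\LL_z^{-1}$ exists and is uniformly bounded for $|z|\ge z_0$. Since $g'(u)$ vanishes at $\pm\infty$, the operator $\RR_z^{-1}g'(u)$ is compact. By the analytic Fredholm theorem $\LL_z^{-1}$ is meromorphic in $\re z>-b$, with poles exactly where $\LL_z$ has a kernel.

\begin{lemma}\label{linear}
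For small $\eps$, all $N$, all $z$ with $\re z\ge0$ and $|z|\le z_0$, and all $\phi\in C^2$ with $\|\phi\|_b<\infty$, we have
\[
\text{(a)}\quad\|\phi\|_b\le\frac C{\eps\sigma}\|\LL_z\phi\|_b\quad\text{if }\phi(0)=0\,;\qquad\qquad
\text{(b)}\quad|z|\,|\phi(0)|\le C\|\LL_z\phi\|_b\,.
\]
\end{lemma}

\begin{proof}
To each pin, taken as the origin, we attach a function $y$ and a number $d\ge0$. For the first pin, $y=u'$ and $d=0$. For the others, $y=U'-Y_1$ and $d\ge\eps\sigma/C$ is as in Lemma~\ref{trace}; in this case
\[
\LL_0y=\one_{\xi\ge-\Lambda^2}\,g'(U)Y_1-\one_{\xi<-\Lambda^2}\,g'(U)y\,.
\]
In all cases $y\to\Phi'$ locally uniformly, $|y|\le Ce^{b\xi}+o(d)m$, and $|\LL_0y|\le Cdm$. Also $\LL_0y=d\,g'(\Phi)+o(d)$ locally uniformly. Furthermore
\[
(\LL_z-\LL_0)y=\int_0^\infty(1-e^{-zr})\,y(\xi-r)\,\big[\kappa\nu(r)-\beta e^{-\beta\gamma r}\big]\,dr\,.
\]
Split $y$ into a part bounded by $Ce^{b\xi}$ and a part bounded by $o(d)m$. For the first part use $|1-e^{-zr}|\le|z|r$, dominated convergence, and $\int_0^\infty r\Phi'(\xi-r)\nu(r)\,dr=\alpha D^\alpha\Phi(\xi)$. With $\rho=d+|z|$ we get $\|\LL_zy\|_m\le C\rho$. If $z\to0$, we also get, locally uniformly,
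\begin{equation}\label{Ly}
\LL_zy=d\,g'(\Phi)+z\,\alpha\kappa_0D^\alpha\Phi+o(\rho)\,.
\end{equation}
For the first pin the same formula gives $\|\LL_zu'\|_b\le C|z|$.

Suppose that (a) fails. Then along a sequence $\eps\to0$, with arbitrary $N$, we have $\phi(p_1)=0$, $\|\phi\|_b=1$ and $\|\LL_z\phi\|_b=o(\eps\sigma)$. By (\ref{weighted}) with the weight $e^{b\xi}$, some pin $x\ne p_1$ satisfies $e^{-bx}|\phi(x)|\ge1/C$. Move the origin to $x$ and normalize by $\phi(0)=y(0)$. Then $|\phi|\le Ce^{b\xi}$, and $\psi=\phi-y$ satisfies
\begin{equation}\label{setting}
\psi(0)=0\,,\qquad\max_P|\psi|/m=o(\rho)\,,\qquad\|\LL_z\psi+\LL_zy\|_m=o(\rho)\,.
\end{equation}

Suppose instead that (a) holds and (b) fails. Then along a sequence we have $z\ne0$, $\phi(0)=u'(0)$ and $\|\LL_z\phi\|_b=o(|z|)$. By (a), the function $\psi=\phi-u'$ satisfies $\|\psi\|_b\le C|z|/(\eps\sigma)$. The other pins are at distance at least $1/(C\eps)$, so (\ref{setting}) holds again, now at the first pin.

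In both cases (\ref{weighted}) gives $|\psi|\le C\rho m$. We may assume that $z\to z_\infty$. If $z_\infty\ne0$, then along a subsequence $\phi$ converges locally to a solution of the equation in Lemma~\ref{solvability}(iii), with value $\Phi'(0)$ at the origin. This is impossible. If $z_\infty=0$, we may assume that $d/\rho\to\hat d$ and $z/\rho\to\hat z$. Lemma~\ref{solvability}(ii), with $\mu=0$, and (\ref{Ly}) give
\[
\hat d\,aJ(1)+\hat z\,\alpha\kappa_0J(D^\alpha\Phi)=0\,.
\]
Since $\hat d\ge0$ and $\re\hat z\ge0$, both numbers vanish. This contradicts $\hat d+|\hat z|=1$.
\end{proof}

If $\phi$ is in the domain of $\LL_z$ in $L^2_b$ and $\LL_z\phi\in C_c^\infty$, then $e^{-b\xi}\phi\in H^2$ and $\phi\in C^2$, so the lemma applies. It shows that $\LL_z$ is injective for $\re z\ge0$, $z\ne0$, and that the kernel of $\LL_0$ is spanned by $u'$. For $F\in C^\infty_c$, apply (b) to $\phi=\LL_z^{-1}F$ and then (a) to $\phi-\phi(0)u'/u'(0)$. This gives $\|\phi\|_b=O(1/z)$ as $z\downarrow0$. By density the pole at $0$ is simple, and its residue maps into the kernel of $\LL_0$. Hence there are $z_1\in(0,b)$ and a bounded functional $\pi_0$ on $L^2_b$, both depending on the burst, such that
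\begin{equation}\label{pole}
\LL_z^{-1}-z^{-1}u'\,\pi_0\quad\text{is bounded and analytic in }\re z>-z_1\,.
\end{equation}

\section*{Response of a burst to injected current}

In this section the burst is fixed, and constants may depend on it. The response of the infinite passive cable to an impulse of current was obtained in \cite{VCM}. With leakage $a$ it reads
\[
\G_0(X,T)=\int_0^\infty\frac{e^{-X^2/(4\tau)-a\tau}}{\sqrt{4\pi\tau}}\;\frac1TF_\alpha\Big(\frac\tau{T^\alpha}\Big)\,d\tau\,,
\]
where the Wright kernel $T^{-1}F_\alpha(\tau/T^\alpha)$ is the probability density in $T>0$ with Laplace Transform $e^{-\tau s^\alpha}$. Since $b^2<a$, the function $\G_0$ belongs to the convolution algebra $L^1(\R\times\R_+,e^{b|X|}dX\,dT)$. The characters of this algebra are the values of the Fourier--Laplace Transform at $|\im k|\le b$, $\re s\ge0$. On this set the transform of $\G_0$ is $1/(s^\alpha+k^2+a)$, and $s^\alpha+k^2+a+\eps/(s+\eps\gamma)$ has positive real part. By the Wiener--Gelfand theorem the algebra therefore contains a function $\G$ with transform
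\[
\frac1{s^\alpha+k^2+a+\eps/(s+\eps\gamma)}\,.
\]
The integral form of Eq.~(\ref{model}) is
\begin{equation}\label{mild}
V=\G*(g(V)+I)\,,\qquad W(X,T)=\eps\int_0^\infty e^{-\eps\gamma r}V(X,T-r)\,dr\,,
\end{equation}
where $*$ now denotes convolution in $(X,T)$. Smooth solutions that are bounded with their derivatives satisfy it, and in particular so does the burst. It is a Volterra equation, so a bounded solution is determined by its past and by $I$.

We write $\one_\pm$ for the indicator function of $\pm T>0$, and we use the norm
\[
\|v\|=\|v\|_{L^\infty(\R^2)}+\|e^{cz_1T-b\xi}v\|_{L^2(\R^2)}\,,\qquad\xi=cT-X\,.
\]
Let $\XX$ be the Banach space of functions of finite norm that vanish for $T<0$ and tend to zero, uniformly in $X$, as $T\to\infty$. The weight equals $e^{bX-c(b-z_1)T}$, so convolution with $\G$ is bounded for this norm and preserves $\XX$. We also note that the effect of the past,
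\[
\Pi h=\one_+\,\G*(\one_-h)\,,
\]
belongs to $\XX$ and satisfies $\|\Pi h\|\le C\|\one_-h\|$. The last norm is finite for any function $h(\xi)$ in $L^\infty\cap L_b^2$.

\begin{lemma}\label{evolution}
For $E\in\XX$, the solution of $\psi=\G*(g'(u)\psi)+E$ that vanishes for $T<0$ has the form $\psi=\theta\one_+u'+v$. Here $(\theta,v)\in\R\times\XX$ depends linearly and boundedly on $E$.
\end{lemma}

\begin{proof}
A Neumann series gives a solution with $\|e^{-CT}\psi\|<\infty$ for large $C$. Take the Laplace Transform in $T$, at fixed $\xi$ and with variable $cz$. For large $\re z$ we get
\[
\widetilde\psi=\widetilde E+\LL_z^{-1}g'(u)\widetilde E\,.
\]
The function $\widetilde E$ lies in the $L^2_b$-valued Hardy space of the half-plane $\re z>-z_1$. By (\ref{pole}), so does $\widetilde\psi-\theta u'/(cz)$, where $\theta=c\,\pi_0(g'(u)\widetilde E(0))$. By the Paley--Wiener theorem, $|\theta|$ and the weighted $L^2$ norm of $v=\psi-\theta\one_+u'$ are at most $C\|E\|$. The decomposition is unique, so $\theta$ is real.

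Since $u'=\G*(g'(u)u')$, we have
\[
v=\G*(g'(u)v)+E-\theta\,\Pi(g'(u)u')\,.
\]
Choose $R$ with $\|\G\|_{L^1}\sup_{|\xi|>R}|g'(u)|\le1/4$. Write $\G=\G_1+\G_2$, both supported in $T\ge0$, where $\|\G_1\|_{L^1}\|g'(u)\|_\infty\le1/4$ and $\G_2$ is bounded with compact support. By the Cauchy--Schwarz inequality, $\G_2*(\one_{|\xi|\le R}\,g'(u)v)$ is bounded by $C\|E\|$ and tends uniformly to zero as $T\to\infty$. The rest of $\G*(g'(u)v)$ is at most half the supremum of $|v|$ over earlier times. Hence $\|v\|_\infty\le C\|E\|$. The same splitting shows that $\limsup_{T\to\infty}\sup_X|v|$ is at most half of itself, so it is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stability}]
(i) The perturbation $\psi=V-u$ must vanish for $T<0$ and solve
\begin{equation}\label{perturbation}
\psi=\G*\big(g(u+\psi)-g(u)\big)+E_0\,,
\end{equation}
with $E_0=\G*I$. We solve this equation for every small $E_0\in\XX$. Put $u_\theta=u(\cdot+\theta)$ and
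\[
S(\psi)=g(u+\psi)-g(u)-g'(u)\psi\,,\qquad h_\theta=g(u_\theta)-g(u)-\theta g'(u)u'\,.
\]
We look for $\psi=\psi_\theta+v$, where $\psi_\theta=\one_+(u_\theta-u)$. Because $u_\theta=\G*g(u_\theta)$, Eq.~(\ref{perturbation}) says exactly that $\theta\one_+u'+v$ solves the linear equation of Lemma~\ref{evolution} with
\[
E=E_0+\G*\big(S(\psi_\theta+v)-S(\psi_\theta)\big)-\Pi h_\theta\,.
\]
By (\ref{foot}), $g(u)''$ lies in $L^\infty\cap L^2_b$, so $\partial_\theta h_\theta=O(\theta)$ in that space. The difference $S(\psi_\theta+v)-S(\psi_\theta)$ is $v$ times a polynomial in $(\psi_\theta,v)$, with bounded coefficients and no constant term. So $E-E_0$ vanishes at $(\theta,v)=0$, and on the ball of radius $\rho$ in $\R\times\XX$ it has Lipschitz constant $O(\rho)$. Lemma~\ref{evolution} and the contraction principle give a solution with $|\theta|+\|v\|\le C\|E_0\|$. For $T>0$ we have $V=u_\theta+v$. This proves the assertions for $V$, and those for $W$ follow from (\ref{mild}).

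(ii) Let $\zeta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For large $T_0$, the function $V_0=\zeta(T+T_0)\,u(cT-X)$ is at rest until $-T_0$. It solves (\ref{mild}) with a bounded current $I_0$, which vanishes for $T<-T_0$. For $T>0$ this current only makes up for the missing past, and (\ref{foot}) gives
\[
|I_0|\le C(T+T_0)^{-\alpha}\min\big(1,e^{-2b(X+cT_0)}\big)\,.
\]
Thus $\one_+I_0$ is as small as we wish in $\XX$ if $T_0$ is large. Fix such a $T_0$.

On $-T_0\le T\le0$ the current $I_0$ tends uniformly to zero as $X\to-\infty$, and it is $O(e^{-2bX})$ as $X\to+\infty$. So $I=\one_-\one_{|X|\le R}\,I_0$ satisfies $\|\one_-(I-I_0)\|\to0$ as $R\to\infty$. Let $V$ be the solution that starts from rest with this current. By continuous dependence on the finite interval $[-T_0,0]$, for large $R$ it exists up to $T=0$, and $\|\one_-(V-V_0)\|\to0$. The function $\one_+(V-u)$ then has to solve (\ref{perturbation}) with
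\[
E_0=-\G*(\one_+I_0)+\Pi\big(g(V)-g(V_0)+I-I_0\big)\,,
\]
which is small in $\XX$. So (\ref{convergence}) holds by the proof of (i). A translation in time by $T_0$ completes the proof.
\end{proof}

\section*{Conclusions}

In the passive fractional cable of \cite{VCM}, memory prolongs the response to an impulse. In the excitable cable the same tail competes with recovery. A spike leaves behind it first a hyperpolarization, which decays exponentially, and then a depolarization, which decays algebraically. A following spike is slowed down by the former and hastened by the latter, and it settles where they balance. Under the assumptions (\ref{assumptions}), and for slow recovery, this produces stable bursts of every length for every order $0<\alpha<1$.

The hyperpolarization is due, at leading order, to the last spike alone, while the depolarization accumulates over all the previous ones. This is the origin of the sum in Eq.~(\ref{law}). For each fixed $n$ and small $\eps$ the burst therefore accelerates, in the sense that $T_{n+1}<T_n$. For example, for $N\ge3$,
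\[
\lim_{\eps\to0}\lambda\eps\,(T_1-T_2)=\log\big(1+2^{-1-\alpha}\big)\,.
\]
Within this model, the fractional order can thus be read from three spike times and the recovery rate $\lambda\eps$.

The results have limitations. The threshold $\eps_0$ is uniform in $N$, but it is not explicit, and we do not claim uniformity as $\alpha\to1$ or $\gamma\to0$. The admissible size of the perturbations depends on $\eps$ and $N$. We have not shown that the bursts are unique, nor that an arbitrary train of $N$ spikes converges to one of them.

\end{document}
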